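# On the Need for Regularization in Time-Dependent Convex Optimization: An Adiabatic Theorem for Primal–Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal–dual dynamics of a convex program can oscillate forever. Tracking guarantees for time-dependent programs therefore assume, or enforce by regularization, that the frozen dynamics converge. We show that this is unnecessary outside one degenerate situation. Suppose that the data are $C^1$ in time, the solution sets are nonempty and bounded, and at each instant either the minimizer or the multiplier is unique. Then, in the limit of slow variation, the error of the unregularized flow never exceeds its initial value. No curvature, error bound, or nonresonance condition is required, and the solution may jump or have infinite variation. The uniqueness condition is exact: any problem violating it can destroy tracking by occurring at a single instant. For fixed constraint gradients we obtain a sharp square-root rate. For generic linear programs, one change of optimal basis erases every initial error.

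## 1. Introduction

**Problem and motivation.** In networks and markets, primal–dual dynamics run while costs and constraints change. The purpose is to stay near the current solution. Vaquero and Cortés [22] identify two obstacles. One is nonconvexity. The other is present even for linear programs: the flow of the Lagrangian may circle a solution without approaching it. They handle it by regularization and design the regularizer to limit the resulting bias.

Let $\varepsilon$ be the speed of the data relative to the flow. If regularization supplies curvature $\alpha$ and the regularized solution has speed at most $\delta$, then [22, Theorem 5.1] bounds the distance to that solution by

$$
e^{-\alpha t/\varepsilon}\cdot(\text{initial error})+\frac{\varepsilon\delta}{\alpha}\big(1-e^{-\alpha t/\varepsilon}\big).\tag{1.1}
$$

As $\alpha\to0$, the second term becomes $\delta t$, however fast the flow runs. This suggests that tracking must be paid for with bias.

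**Tracking does not require convergence.** A flow that starts at a solution only has to avoid exciting oscillations. In the example of [22, Section 8.2], the unregularized error neither decays nor grows. We prove that the absence of growth is a general law and determine when it fails.

### 1.1. Statement of contributions

Call a convex program *thin* if its minimizer or its multiplier is unique. We answer four questions.

- *Does the unregularized flow track?* Yes, if the problem is thin at all times. As $\varepsilon\to0$, the second term of (1.1) can be deleted, both for $\alpha=0$ and for $\alpha$ proportional to $\varepsilon$ (Theorem 6.3). This is the main result. It also covers convex–concave games and monotone variational inequalities.

- *When can it fail?* Every problem that is not thin lies on a smooth path, thin at all other times, along which tracking fails (Theorem 6.5). Almost every constant perturbation of the data removes all such instants (Proposition 6.6).

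- *How large is the error?* If the constraint gradients do not depend on time, a flow started at a solution has KKT residual $O(\sqrt\varepsilon)$, with no uniqueness assumption (Theorem 7.1). No Tikhonov weight improves this order in general (Example 8.1).

- *Is a good initial condition necessary?* Not if the frozen flow converges at even one earlier instant (Theorem 6.3). For generic linear programs, one change of optimal basis has the same effect (Theorem 7.2).

## 2. Related work

### 2.1. Saddle flows and tracking

Saddle flows go back to Arrow, Hurwicz, and Uzawa [1]. Holding and Lestas [14] show that their limiting solutions obey linear equations. This refines the description of limit sets of contraction semigroups by Dafermos and Slemrod [9]. Augmentation and auxiliary states can restore convergence by changing the dynamics [13, 24].

Tracking bounds for time-dependent problems rest on strong monotonicity or contraction [5, 10, 22]. Saoud [20] treats moving sets of equilibria, assuming frozen decay or a strict dissipation inequality, together with a locally integrable set speed. Kamijima, Marumo, and Takeda [15] remove strong convexity for proximal gradient methods. In these tracking results the frozen algorithm converges. To our knowledge, no general tracking theorem was available for saddle flows that do not.

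### 2.2. Adiabatic theorems

The closest results come from mathematical physics. Avron and Elgart [2] and Bornemann [6] proved adiabatic theorems without a spectral gap. Avron, Fraas, Graf, and Grech [3, Theorem 11] extended them to generators of contraction semigroups. There the generators are linear, and the projection onto the equilibria must agree almost everywhere with a $C^1$ family. Nonlinear versions such as [12] concern Schrödinger equations near smooth branches of stationary states. Classical averaging [16] requires smooth angle variables and control of resonances.

Here the generator is nonlinear and nonsmooth. Its equilibria can jump, and its oscillation modes can appear, resonate, and disappear on an arbitrary set of times. In exchange we work in finite dimension, which is necessary (Example 8.2).

### 2.3. Origin of the tools

Comparing a solution with its time translate is standard for monotone evolutions [7]. Lemma 5.1 is the ergodic argument of Baillon and Brézis [4]. Lemma 5.3(i) is the classical description of screw lines [23], and for $C^2$ saddle functions part (ii) also follows from [14]. Lemma 6.2 is modeled on monotonicity theorems under Lusin's condition (N) [19]. Proposition 7.3 follows the weak-convergence approach of [6].

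The new step is to average squared increments of the trajectory against a nonnegative band-limited kernel. This measures the oscillation amplitude without reference to the moving solution, and it cancels the effect of the moving data exactly.

## 3. Notation and preliminaries

| Symbol | Meaning |
|---|---|
| $t$, $\varepsilon$ | Problem time and relative speed of the data |
| $\lambda\ge0$ | Optional damping, with Tikhonov weight $\alpha=\varepsilon\lambda$ |
| $G_t$, $M_t$, $Z_t$ | Vector field, monotone operator, and solution set |
| $\zeta$, $a(\zeta)$, $\varphi_\zeta$ | Frozen orbit, amplitude, and increment profile |
| $\operatorname{osc}(t)$ | Supremum of the oscillation amplitudes at time $t$ |

### 3.1. Basic definitions

**Monotone problems.** Let $C\subset\mathbb R^N$ be nonempty, closed, and convex, with normal cone $N_C$. A field $G_t:C\to\mathbb R^N$ is monotone if $\langle G_t(z)-G_t(w),z-w\rangle\ge0$ for all $z,w\in C$. Put $M_t=G_t+N_C$ and $Z_t=\{z:0\in M_tz\}$. For continuous monotone $G_t$, Minty's lemma states that

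$$
Z_t=\{z\in C:\langle G_t(w),w-z\rangle\ge0\text{ for all }w\in C\}.\tag{3.1}
$$

In particular, $Z_t$ is closed and convex.

**Saddle problems.** In the *saddle case*, $C=C_x\times C_y$ and $G_t=(\nabla_xF_t,-\nabla_yF_t)$ for every $t$, with $F_t$ convex–concave. Then $Z_t$ is the set of saddle points and is a product $X_t\times Y_t$.

**Fourier coefficients.** The coefficient of a finite sum $p(s)=\sum_\omega p_\omega e^{i\omega s}$ at $\omega$ is the long-time mean of $p(s)e^{-i\omega s}$. Thus $|p_\omega|\le\sup|p|$. If $p$ is scalar and nonnegative, then $|p_\omega|\le p_0$.

### 3.2. Projected primal–dual dynamics

We study

$$
\varepsilon\dot z\in-M_tz-\varepsilon\lambda z,\qquad z(0)\in C.\tag{3.2}
$$

The case $\lambda=0$ is the unregularized projected flow. Under Assumption 4.1 below, (3.2) has a unique locally Lipschitz solution on $[0,\infty)$. It is right differentiable everywhere, and $-\varepsilon\dot z^+(t)$ is the element of least norm in $M_tz(t)+\varepsilon\lambda z(t)$ [7, Chapter III].

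An *orbit at time $t$* is a locally Lipschitz solution of the frozen inclusion $\zeta'\in-M_t\zeta$ on an interval. The distance between two such orbits is nonincreasing. Hence so is the distance from an orbit to any point of $Z_t$.

We often use the following compactness fact. Suppose that uniformly bounded curves satisfy $\zeta_k'\in-M_t\zeta_k+d_k$, with $d_k\to0$ locally uniformly. Then a subsequence converges locally uniformly to an orbit at time $t$. Indeed, the curves are locally equi-Lipschitz, and monotonicity bounds the distance from $\zeta_k(s)$ to the orbit issued from $\zeta_k(s_0)$ by $\int_{s_0}^s|d_k|$. This applies to orbits at times $t_k\to t$. It also applies to rescaled solutions $s\mapsto z_k(t_k+\varepsilon_ks)$ of (3.2) with $\varepsilon_k\to0$.

## 4. Problem formulation and motivating questions

The main example is the program

$$
\min_x f_t(x)\quad\text{subject to}\quad A_tx=b_t,\quad g_t(x)\le0,\tag{4.1}
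$$

where $f_t$ and the components of $g_t$ are convex and all data are $C^2$ in $(t,x)$. Here $F_t$ is the Lagrangian and $y=(p,q)$, with $q\ge0$, is the multiplier.

The following assumption holds throughout.

**Assumption 4.1 (Monotone data).** The maps $G$ and $\partial_tG$ are continuous on $[0,\infty)\times C$, and $G$ is locally Lipschitz. For each $t$, the field $G_t$ is monotone and $Z_t$ is nonempty and bounded.

For (4.1), this holds when the minimizers form a nonempty bounded set, $A_t$ has full row rank, and Slater's condition is satisfied.

**Definition 4.2 (Thin solution set).** The set $Z_t$ is *thin* if $\dim Z_t\le1$ or, in the saddle case, if one of $X_t$ and $Y_t$ is a singleton.

Thus (4.1) is thin if its minimizer is unique, or if the linear independence constraint qualification holds. The alternative that applies may change with $t$.

**Lemma 4.3 (Uniform boundedness).** For all $T,\bar r\ge0$ there is $\rho$ such that $\langle v,z\rangle>0$ whenever $t\le T$, $v\in M_tz$, $|v|\le\bar r$, and $|z|\ge\rho$. Consequently, the graph of $Z$ over $[0,T]$ is compact.

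*Proof.* Otherwise there are $t_j\to t$ and $v_j\in M_{t_j}z_j$ with $|v_j|\le\bar r$, $\langle v_j,z_j\rangle\le0$, $|z_j|\to\infty$, and $z_j/|z_j|\to e$. For $w\in C$, monotonicity gives

$$
\langle G_{t_j}(w),w-z_j\rangle\ge\langle v_j,w-z_j\rangle\ge-\bar r|w|.
$$

Dividing by $|z_j|$ yields $\langle G_t(w),e\rangle\le0$. Since $e$ is a recession direction of $C$, (3.1) gives $Z_t+\mathbb R_{\ge0}e\subset Z_t$, a contradiction. The case $v=0$ shows that the graph is bounded, and (3.1) shows that it is closed. ∎

### 4.1. Why the usual estimate is not enough

If $\hat z(t)\in Z_t$ is differentiable and $\lambda=0$, monotonicity gives

$$
\frac12\frac{d}{dt}|z-\hat z|^2\le-\langle z-\hat z,\dot{\hat z}\rangle.\tag{4.2}
$$

Bounding the right side by its absolute value loses the cancellation caused by oscillation. Moreover, a differentiable selection need not exist. Solutions of linear programs jump, and the minimizer of $x^4/4-x\,t^3\sin(1/t)$ has infinite variation. We need a measure of error that does not involve $\hat z$.

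## 5. Oscillations of the frozen dynamics

### 5.1. Steady oscillations

**Lemma 5.1 (Long averages).** Let $\zeta_j$ be uniformly bounded orbits at times $t_j\to t$, defined on compact intervals whose lengths tend to infinity. Then the distance from their means to $Z_t$ tends to zero.

*Proof.* For $w\in C$, we have $\frac12\frac d{ds}|\zeta_j-w|^2\le\langle G_{t_j}(w),w-\zeta_j\rangle$. After averaging, the left side tends to zero. Every cluster point of the means therefore belongs to $Z_t$, by (3.1). ∎

**Definition 5.2 (Steady oscillation).** A *steady oscillation* at time $t$ is a bounded orbit $\zeta:\mathbb R\to C$ whose *profile*

$$
\varphi_\zeta(h)=\tfrac12|\zeta(s+h)-\zeta(s)|^2
$$

does not depend on $s$. Constant orbits are included.

**Lemma 5.3 (Structure and equipartition).** Let $\zeta$ be a steady oscillation at time $t$.

(i) There are $c\in Z_t$, a symmetric set $\Omega\subset\mathbb R\setminus\{0\}$ with at most $N$ elements, and pairwise orthogonal nonzero vectors $u_\omega=\overline{u_{-\omega}}\in\mathbb C^N$ such that

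$$
\zeta(s)=c+\sum_{\omega\in\Omega}u_\omega e^{i\omega s},\qquad
\varphi_\zeta(h)=\sum_{\omega\in\Omega}|u_\omega|^2(1-\cos\omega h).\tag{5.1}
$$

(ii) In the saddle case, the primal and dual parts of each $u_\omega$ have equal norms.

*Proof.* (i) For each $h$, the map $\zeta(s)\mapsto\zeta(s+h)$ is well defined and preserves distances. It extends uniquely to an affine isometry of the affine hull of $\zeta(\mathbb R)$. These isometries form a continuous one-parameter group. They preserve the bounded set $\zeta(\mathbb R)$, so they fix its circumcenter $c$. Hence $\zeta(s)=c+e^{sS}(\zeta(0)-c)$ with $S$ skew-symmetric. Diagonalize $S$ and absorb any component in its kernel into $c$. This gives (5.1), and Lemma 5.1 gives $c\in Z_t$.

(ii) Write $\zeta=(x,y)$ and $-\zeta'=v=(v_x,v_y)$. Since $\zeta$ is smooth and $M_t$ has closed graph, $v(s)\in M_t\zeta(s)$ for every $s$. Apply convexity in $x$ at $\zeta(s)$ and concavity in $y$ at $\zeta(\sigma)$ to the value $F_t(x(\sigma),y(s))$. This gives

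$$
\Gamma(s,\sigma):=F_t(\zeta(\sigma))-F_t(\zeta(s))-\langle v_x(s),x(\sigma)-x(s)\rangle-\langle v_y(\sigma),y(s)-y(\sigma)\rangle\ge0.
$$

On the other hand,

$$
\Gamma(s,\sigma)+\Gamma(\sigma,s)=\langle v(s)-v(\sigma),\zeta(s)-\zeta(\sigma)\rangle=0,
$$

because $|\zeta(s+h)-\zeta(\sigma+h)|$ is constant in $h$. Thus $\Gamma\equiv0$. It follows that

$$
\langle v_x(s),x(\sigma)\rangle+\langle v_y(\sigma),y(s)\rangle
$$

is a function of $s$ plus a function of $\sigma$. Its coefficient at $e^{i\omega(s-\sigma)}$ must vanish for $\omega\ne0$. That coefficient is $i\omega(|u_\omega^y|^2-|u_\omega^x|^2)$. ∎

The *amplitude* of $\zeta$ is $a(\zeta)=(\sum_\omega|u_\omega|^2)^{1/2}$, its constant distance from $c$. By (5.1), the profile determines both $\Omega$ and $a(\zeta)$.

Let $\operatorname{osc}(t)\in[0,\infty]$ be the supremum of the amplitudes at time $t$. If all orbits at time $t$ converge, then $\operatorname{osc}(t)=0$.

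### 5.2. Measuring the amplitude

Fix an even Schwartz function $\psi\ge0$ with integral one whose Fourier transform $\hat\psi(\omega)=\int\psi(h)e^{i\omega h}dh$ is supported in $[-1,1]$. To obtain one, square and normalize the Fourier transform of an even real bump supported in $[-\frac12,\frac12]$. Put $\psi_R(h)=R^{-1}\psi(h/R)$.

For a steady oscillation,

$$
\int\psi_R\varphi_\zeta\,dh=a(\zeta)^2-\sum_\omega|u_\omega|^2\hat\psi(R\omega).\tag{5.2}
$$

If $R|\omega|>1$ for all $\omega\in\Omega$, then

$$
\int\psi_R\varphi_\zeta\,dh=a(\zeta)^2,\qquad
\int\psi_R(h)\,h\,\big(\zeta(h)-\zeta(0)\big)\,dh=0.\tag{5.3}
$$

For the second identity, constants contribute zero by evenness, and $\int\psi_R(h)he^{i\omega h}dh=-iR\hat\psi'(R\omega)=0$.

**Lemma 5.4 (Slow modes are small).** Suppose that $Z_t$ is thin for all $t\in[0,T]$, and let $K\subset C$ be compact. Let $\theta(\eta)$ be the supremum of $\sum_{|\omega|\le\eta}|u_\omega|^2$ over the steady oscillations in $K$ at times in $[0,T]$.

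(i) We have $\theta(\eta)\to0$ as $\eta\to0$.

(ii) Every sequence of such oscillations at times $t_j\to t$ has a subsequence converging locally uniformly to a steady oscillation at time $t$, with convergence of the amplitudes.

*Proof.* (i) Otherwise, since there are at most $N$ frequencies, we find oscillations $\zeta_j$ at times $t_j\to t$ with frequencies $\omega_j\to0$ and corresponding coefficients $u_j\to u\ne0$. Set

$$
W_j=|\omega_j|^{-1/2},\qquad \bar\zeta_j(s)=\frac1{W_j}\int_0^{W_j}\zeta_j(s+h)\,dh.
$$

Lemma 5.1 gives $\sup_s\operatorname{dist}(\bar\zeta_j(s),Z_t)\to0$. Let $V=\operatorname{span}(Z_t-Z_t)$. The projection of $\bar\zeta_j$ onto $V^\perp$ then tends uniformly to a constant. Since $\omega_jW_j\to0$, the coefficient of $\bar\zeta_j$ at $\omega_j$ tends to $u$. Hence $\operatorname{Re}u$ and $\operatorname{Im}u$ belong to $V$.

These two vectors are orthogonal and have equal norms, because $u\perp\bar u$. So $\dim Z_t\ge2$. In the saddle case, Lemma 5.3(ii) also gives $|u^x|=|u^y|>0$, so neither $X_t$ nor $Y_t$ is a singleton. This contradicts thinness.

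(ii) The subsequence exists by Section 3.2, and its profiles converge boundedly. By (5.2), $\int\psi_R\varphi_\zeta\,dh$ differs from $a(\zeta)^2$ by at most $\theta(1/R)$, both along the sequence and at its limit. Let $j\to\infty$ and then $R\to\infty$. ∎

**Remark (Interpretation).** A slow oscillation of fixed size traces out a circle of approximate solutions. Equipartition makes this circle extend in both the primal and the dual directions. A thin solution set has no room for it.

## 6. Tracking without regularization

### 6.1. The adiabatic theorem

We need one differential inequality and one fact from real analysis.

**Lemma 6.1 (Increment inequality).** For a solution of (3.2), put $\Delta(t,h)=z(t+\varepsilon h)-z(t)$ and $D=\frac12|\Delta|^2$. For each $h\in\mathbb R$ and almost every $t$ with $t,t+\varepsilon h\ge0$,

$$
\partial_tD+2\lambda D\le-\Big\langle\frac{G_{t+\varepsilon h}(z(t))-G_t(z(t))}{\varepsilon},\,\Delta(t,h)\Big\rangle.\tag{6.1}
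$$

*Proof.* Subtract the inclusions at $t+\varepsilon h$ and $t$, and take the scalar product with $\Delta$. Then use the monotonicity of $N_C$ and of $G_{t+\varepsilon h}$. ∎

**Lemma 6.2 (Monotonicity criterion).** Let $J$ be a bounded open interval, and let $\mathcal T\subset J$ have countable complement. Let $E,E_R:\mathcal T\to\mathbb R$, and let $b_R:J\to[0,\infty)$ be integrable, for $R\in\mathbb N$. Suppose that:

(a) $E_R(t)-E_R(s)\le\int_s^tb_R$ for $s<t$ in $\mathcal T$;

(b) $E_R\to E$ uniformly;

(c) for each $t\in\mathcal T$ there is $R$ with $E_R(t)=E(t)$ and $b_R(t)=0$.

Then $E$ is nonincreasing.

*Proof.* By (a) and (b), for each $\eta>0$ there is $\delta>0$ such that

$$
E(t)-E(s)\le\eta\quad\text{whenever } s,t\in\mathcal T,\ 0\le t-s<\delta.\tag{6.2}
$$

Suppose that $s_0<s_1$ and $E(s_0)<E(s_1)$. For $y\in I=(E(s_0),E(s_1))$, define

$$
\tau(y)=\inf\{t\in\mathcal T:t\ge s_0,\ E(t)\ge y\}.
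$$

The map $\tau$ is nondecreasing, and $\tau(y)>s_0$ by (6.2). Arbitrarily close to $\tau(y)$ there are points of $\mathcal T$ to its left where $E<y$. There are also points at or to its right where $E\ge y$. By (6.2), $\tau$ is injective, and $E(\tau(y))=y$ whenever $\tau(y)\in\mathcal T$. Thus $E$ is increasing on $B=\tau(I)\cap\mathcal T$, and $E(B)$ contains all but countably many points of $I$.

By (c), $B$ is the union of the sets

$$
B_R=\{t\in B:E_R(t)=E(t),\ b_R(t)=0\}.
$$

Given $\eta>0$, choose an open set $O\subset J$ containing $\{b_R=0\}$ with $\int_Ob_R<\eta$. If $s<t$ belong to $B_R$ and to the same component $O'$ of $O$, then

$$
0\le E(t)-E(s)=E_R(t)-E_R(s)\le\int_{O'}b_R.
$$

Summing over components shows that $E(B_R)$ has outer measure at most $\eta$. So each $E(B_R)$ is null, and $E(B)$ is null. This is a contradiction. ∎

**Theorem 6.3 (Adiabatic theorem for primal–dual dynamics).** Let Assumption 4.1 hold, let $Z_t$ be thin for every $t\in[0,T]$, and fix $\lambda\ge0$. Let $z_k$ solve (3.2) with $\varepsilon=\varepsilon_k\to0$ and $z_k(0)\to z^0$. Then the $z_k$ are uniformly bounded on $[0,T]$. Whenever $t_k\to t_*$ in $[0,T]$,

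$$
\limsup_{k\to\infty}\operatorname{dist}\big(z_k(t_k),Z_{t_*}\big)\le
\min\Big\{e^{-\lambda t_*}\operatorname{dist}(z^0,Z_0),\ \inf_{0\le s<t_*}e^{-\lambda(t_*-s)}\operatorname{osc}(s)\Big\}.\tag{6.3}
$$

*Proof.* Write $d_0=\operatorname{dist}(z^0,Z_0)$.

*Step 1: localization.* By Lemma 4.3, we can choose

$$
\rho>d_0+\max\{|z|:z\in Z_t,\ t\le T\}.
$$

Let $K=\{z\in C:|z|\le\rho\}$. It suffices to prove (6.3) when $z_k([0,t_k])\subset K$. Indeed, suppose that infinitely many $z_k$ reached the sphere of radius $\rho$ in $[0,T]$. Applying (6.3) to a convergent subsequence of the first hitting times would contradict the choice of $\rho$.

We therefore assume this inclusion. We pass to a subsequence along which $z_k(t_k)$ tends to a point $z^*$ realizing the upper limit.

Let $L$ bound $|G_t|+\lambda\rho$ and $|\partial_tG_t|$ on $[0,T]\times K$, and put $\Lambda=2L\rho$. We may take $\varepsilon_k\le1$, so that $\varepsilon_k|\dot z_k|\le L$. Define $\Delta_k$ and $D_k$ as in Lemma 6.1, for $t$ and $t+\varepsilon_kh$ in $[0,t_k]$.

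The function $D_k$ is bounded by $2\rho^2$ and is $\Lambda$-Lipschitz in $h$. The right side of (6.1) has modulus at most $\Lambda|h|$. Hence

$$
t\mapsto D_k(t,h)-\Lambda|h|t\quad\text{is nonincreasing}.\tag{6.4}
$$

Until the last paragraph of the proof, assume $t_*>0$.

*Step 2: the limiting profile.* Apply Helly's selection theorem for rational $h$, and use the Lipschitz bound in $h$. Along a subsequence,

$$
D_k(t,h)\to\varphi(t,h)\qquad\text{for all }t\in(0,t_*),\ h\in\mathbb R.
$$

Let $\mathcal T$ be the set of $t\in(0,t_*)$ at which $\varphi(\cdot,h)$ is continuous for every $h$. Rational $h$ suffice, so (6.4) shows that its complement is countable.

Fix $t\in\mathcal T$, and let $\zeta$ be any subsequential limit of $s\mapsto z_k(t+\varepsilon_ks)$. It is an orbit at time $t$, defined on $\mathbb R$ and contained in $K$. For fixed $s,h$, small $\delta>0$, and large $k$, (6.4) gives

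$$
D_k(t+\delta,h)-2\Lambda|h|\delta\le D_k(t+\varepsilon_ks,h)\le D_k(t-\delta,h)+2\Lambda|h|\delta.
$$

Letting $k\to\infty$ and then $\delta\to0$ yields $\frac12|\zeta(s+h)-\zeta(s)|^2=\varphi(t,h)$. Every such $\zeta$ is therefore a steady oscillation with profile $\varphi(t,\cdot)$. Its frequency set $\Omega(t)$ and amplitude $a(t)$ do not depend on the choice of $\zeta$.

*Step 3: cancellation of the drift.* For $t\in\mathcal T$, set

$$
E(t)=e^{2\lambda t}a(t)^2,\qquad E_R(t)=e^{2\lambda t}\int\psi_R(h)\varphi(t,h)\,dh.
$$

By (5.2) and Lemma 5.4, $|E_R-E|\le e^{2\lambda T}\theta(1/R)\to0$. This is condition (b) of Lemma 6.2.

Fix $R$ and define

$$
\beta_k(t)=-e^{2\lambda t}\int_{|h|\le\varepsilon_k^{-1/2}}\psi_R(h)
\Big\langle\frac{G_{t+\varepsilon_kh}(z_k(t))-G_t(z_k(t))}{\varepsilon_k},\Delta_k(t,h)\Big\rangle dh.
$$

On each compact subinterval of $(0,t_*)$, this is defined for large $k$. It is bounded in modulus by $e^{2\lambda T}\Lambda\int|h|\psi_R\,dh$. Put $b_R=\limsup_k|\beta_k|$.

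Multiply (6.1) by $e^{2\lambda t}\psi_R(h)\ge0$, and integrate over $|h|\le\varepsilon_k^{-1/2}$ and over a time interval. Dominated convergence and the reverse Fatou lemma give

$$
E_R(t)-E_R(s)\le\int_s^tb_R\qquad(s<t\text{ in }\mathcal T).
$$

This is condition (a).

Now fix $t\in\mathcal T$. Since $\Omega(t)$ is finite, there is $R\in\mathbb N$ with $R|\omega|>1$ for all $\omega\in\Omega(t)$. Then $E_R(t)=E(t)$ by (5.3). Take a subsequence realizing $b_R(t)$, and a further one along which $z_k(t+\varepsilon_k\cdot)\to\zeta$. Continuity of $\partial_tG$ and dominated convergence give

$$
b_R(t)=e^{2\lambda t}\left|\Big\langle\partial_tG_t(\zeta(0)),\int\psi_R(h)\,h\,\big(\zeta(h)-\zeta(0)\big)dh\Big\rangle\right|=0,
$$

again by (5.3). This is condition (c).

Lemma 6.2 now shows that $e^{\lambda t}a(t)$ is nonincreasing on $\mathcal T$. Taking one-sided limits along $\mathcal T$, we obtain

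$$
a(t_*-)\le e^{-\lambda(t_*-s)}a(s+)\qquad(0\le s<t_*).\tag{6.5}
$$

By Lemma 5.4(ii), $\varphi(s+,\cdot)$ is the profile of a steady oscillation $\zeta_{s+}$ at time $s$ with amplitude $a(s+)$. In particular, $a(s+)\le\operatorname{osc}(s)$. Likewise, $\varphi(t_*-,\cdot)$ is the profile of a steady oscillation $\zeta_-$ with amplitude $a(t_*-)$.

It remains to show that $a(0+)\le d_0$ and $\operatorname{dist}(z^*,Z_{t_*})\le a(t_*-)$.

*Step 4: the endpoints.* For a curve $\zeta$ with mean $\bar\zeta_I$ on an interval $I$, and for any point $c$,

$$
\operatorname{var}_I\zeta:=\frac1{|I|^2}\iint_{I\times I}\tfrac12|\zeta(s)-\zeta(\sigma)|^2\,ds\,d\sigma
=\frac1{|I|}\int_I|\zeta-c|^2ds-|\bar\zeta_I-c|^2.\tag{6.6}
$$

For a steady oscillation, $\operatorname{var}_I\zeta\to a(\zeta)^2$ as $|I|\to\infty$.

Write $\zeta\preceq\xi$ if $|\zeta(s+h)-\zeta(s)|\le|\xi(\sigma+h)-\xi(\sigma)|$ whenever both sides are defined. In that case $\operatorname{var}_I\zeta\le\operatorname{var}_{I'}\xi$ for any admissible intervals of equal length.

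Let $\zeta^0$ be the orbit at time $0$ issued from $z^0$. It is the limit of $z_k(\varepsilon_k\cdot)$ on $[0,\infty)$. It stays within $d_0$ of the projection of $z^0$ onto $Z_0$, so $\operatorname{var}_I\zeta^0\le d_0^2$ for every $I$. By (6.4), $\zeta_{0+}\preceq\zeta^0$. Hence $a(0+)\le d_0$.

Next let $\zeta^*$ be a subsequential limit of $z_k(t_k+\varepsilon_k\cdot)$ on $(-\infty,0]$. It is an orbit at time $t_*$ with $\zeta^*(0)=z^*$. By Lemma 5.1, its means over $[-W,0]$ tend to some $c\in Z_{t_*}$ along a sequence $W\to\infty$. Since $|\zeta^*(s)-c|\ge|z^*-c|$ for $s\le0$, (6.6) gives

$$
\operatorname{dist}(z^*,Z_{t_*})^2\le\limsup_{W\to\infty}\operatorname{var}_{[-W,0]}\zeta^*.\tag{6.7}
$$

By (6.4), $\zeta^*\preceq\zeta_-$. The right side of (6.7) is thus at most $a(t_*-)^2$. Together with (6.5), this proves (6.3) for $t_*>0$.

Finally let $t_*=0$. If $t_k/\varepsilon_k$ has a bounded subsequence, then $z^*$ lies on $\zeta^0$, and its distance to $Z_0$ is at most $d_0$. Otherwise $\zeta^*$ is defined as above, and (6.4) gives $\zeta^*\preceq\zeta^0$. Then (6.7) gives the same bound. ∎

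**Remark (Interpretation).** For $\lambda=0$, the amplitude can only decrease in the slow limit. It starts below the initial error, and after any instant $s$ it stays below $\operatorname{osc}(s)$. In particular, one instant with a convergent frozen flow suffices for tracking at all later times.

### 6.2. Uniform and infinite-horizon bounds

Let $z_\varepsilon$ solve (3.2) from $z^0$. Since solutions may jump, we measure the error by

$$
\operatorname{err}_\varepsilon(t)=\operatorname{dist}\big((t,z_\varepsilon(t)),\operatorname{graph}Z\big).
$$

**Corollary 6.4 (Tracking bounds).** Suppose that every $Z_t$ is thin.

(i) If $z^0\in Z_0$, then $\operatorname{err}_\varepsilon\to0$ uniformly on $[0,T]$. For (4.1), the objective error and the constraint violation tend to zero uniformly.

(ii) In the saddle case, if $X_t=\{\hat x(t)\}$ for all $t$, then, uniformly on $[0,T]$,

$$
|x_\varepsilon(t)-\hat x(t)|\le e^{-\lambda t}\operatorname{dist}(z^0,Z_0)+o(1).
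$$

(iii) Suppose that the data are periodic, and that $\lambda>0$ or $\inf_t\operatorname{osc}(t)=0$. Then, uniformly for $z^0$ in bounded sets,

$$
\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\ \operatorname{err}_\varepsilon(t)=0.
$$

*Proof.* The compact graph in Lemma 4.3 makes the optimal value continuous, and also $\hat x$ in case (ii). A failure of (i) or (ii) would thus produce sequences $\varepsilon_k,t_k$ contradicting (6.3).

For (iii), let $T$ be the period. Put $\gamma=e^{-\lambda T}$ if $\lambda>0$, and $\gamma=0$ otherwise. Fix $d>0$ and $0<\eta\le(1-\gamma)d$. By Theorem 6.3 and compactness, for small $\varepsilon$ every solution with initial distance $d_0\le d$ satisfies

$$
\operatorname{dist}(z_\varepsilon(T),Z_0)\le\gamma d_0+\eta\le d,\qquad
\sup_{[0,T]}\operatorname{err}_\varepsilon\le d_0+\eta.
$$

Iterating over periods gives $\limsup_{t\to\infty}\operatorname{err}_\varepsilon(t)\le\eta/(1-\gamma)+\eta$. Since $\eta$ is arbitrary, (iii) follows. ∎

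### 6.3. Necessity and genericity of thinness

**Theorem 6.5 (One degenerate instant can destroy tracking).** Let $G_*$ be a locally Lipschitz monotone field with a nonempty bounded solution set $Z_*$. Suppose that either

(a) $G_*$ is a saddle field and neither $X_*$ nor $Y_*$ is a singleton, or

(b) $\dim Z_*\ge2$.

Then there is a family satisfying Assumption 4.1, smooth in $t$, with $G_1=G_*$ and $Z_t$ thin for $t\ne1$. For some $z^0\in Z_0$ and $r>0$, its unregularized flow satisfies

$$
\operatorname{dist}(z_\varepsilon(t),Z_t)=r\qquad\text{for all }t>1,\ \varepsilon>0.
$$

In case (a), the family consists of saddle fields. It comes from programs (4.1) if $G_*$ does.

*Proof.* Choose orthonormal vectors $e_1,e_2$ and a disc in $Z_*$ with center $c_+$ and radius $2r$, parallel to their span $V$. In case (a), take $e_1=(\xi,0)$ and $e_2=(0,\eta)$.

Put $S=e_1e_2^T-e_2e_1^T$ and $c_-=c_++re_1$. Let $P$ be the orthogonal projection onto $\xi^\perp\times\{0\}$ in case (a), and onto $V^\perp$ in case (b). Let $c(t)=c_-$ for $t\le1$ and $c(t)=c_+$ for $t>1$. Define

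$$
G_t(z)=G_*(z)+\chi(t)(S+P)(z-c(t)),\qquad \chi(t)=e^{-1/(t-1)^2},\quad\chi(1)=0.
$$

This field is monotone and smooth in $t$.

In case (a), the added term is the saddle field of

$$
\chi(t)\Big(\langle e_1,z-c(t)\rangle\langle e_2,z-c(t)\rangle+\tfrac12|P(z-c(t))|^2\Big).
$$

For a Lagrangian, this adds a convex quadratic to the objective and affine terms to the constraints.

Clearly $c(t)\in Z_t$. Let $t\ne1$, $z\in Z_t$, and $d=z-c(t)$. For $w\in V$ with $|w|\le r$, we have $c(t)+w\in Z_*$. Monotonicity of $G_*+N_C$ gives $\langle(S+P)d,d-w\rangle\le0$, that is,

$$
|Pd|^2\le\langle Sd,w\rangle.
$$

Since $Sd\in V$, this forces $Sd=Pd=0$. Hence $Z_t\subset Z_*\cap(c(t)+V^\perp)$. Moreover, $X_t$ is a singleton in case (a), and $Z_t$ is a singleton in case (b).

The solution from $z^0=c_-$ is constant until $t=1$. Afterward it equals

$$
z_\varepsilon(t)=c_++r\exp\Big(-\frac S\varepsilon\int_1^t\chi\Big)e_1,
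$$

because this curve stays in $Z_*$ and $P$ vanishes on $V$. Its distance to $Z_t$ is $r$. ∎

**Proposition 6.6 (Thinness is generic).** For almost every $v\in\mathbb R^N$, the solution sets of the fields $G_t-v$ have dimension at most one, simultaneously for all $t$.

*Proof.* Let $\Pi_C$ be the projection onto $C$, and consider Robinson's normal map [18],

$$
\Phi(t,w)=G_t(\Pi_Cw)+w-\Pi_Cw.
$$

The solution set of $G_t-v$ is $\Pi_C\{w:\Phi(t,w)=v\}$. The map $\Phi$ is locally Lipschitz from a domain in $\mathbb R^{N+1}$ to $\mathbb R^N$. By the coarea formula [11], $\Phi^{-1}(v)$ has locally finite one-dimensional Hausdorff measure for almost every $v$. For such $v$, every solution set is convex and has Hausdorff dimension at most one. ∎

For (4.1), this perturbation adds a fixed linear term to the objective and fixed constants to the constraints.

## 7. Structured problems

### 7.1. A rate for fixed constraint gradients

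Suppose that in (4.1) the matrix $A_t$ is constant and $g_t=g-d_t$, with $d_t$ independent of $x$. The objective and the right-hand sides may vary freely. Then $G_t=G_0+\nabla U_t$, where

$$
U_t(x,p,q)=f_t(x)-f_0(x)+p^T(b_t-b_0)+q^T(d_t-d_0).
$$

For drifts of this form, thinness is unnecessary. Let $\operatorname{res}(t)=\operatorname{dist}(0,M_tz(t))$ be the KKT residual.

**Theorem 7.1 (Square-root rate).** Suppose that $G_t=G_0+\nabla U_t$ with $U\in C^2([0,\infty)\times\mathbb R^N)$. Fix $\lambda\ge0$, $T<\infty$, and a bounded set of initial conditions. There are $c_1,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, the solutions are uniformly bounded on $[0,T]$ and

$$
\operatorname{res}(t)\le e^{-\lambda(t-s)}\operatorname{res}(s)+c_1\sqrt\varepsilon\qquad(0\le s\le t\le T).
$$

If $U$ is periodic in time and $\lambda>0$, the same holds on $[0,\infty)$.

*Proof.* Put $r(t)=\varepsilon|\dot z^+(t)|$, so that $|r-\operatorname{res}|\le\varepsilon\lambda|z|$. Multiply (6.1) by $2e^{2\lambda t}/h^2$, integrate in time, and let $h\downarrow0$. Dominated convergence gives

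$$
e^{2\lambda t}r(t)^2-e^{2\lambda s}r(s)^2\le-2\varepsilon\int_s^te^{2\lambda\sigma}\langle\nabla\partial_tU_\sigma(z),\dot z\rangle\,d\sigma.
$$

The scalar product equals $\frac d{d\sigma}[\partial_tU_\sigma(z(\sigma))]-\partial_t^2U_\sigma(z)$. Suppose that $Q$ bounds $|\partial_tU|$ and $|\partial_t^2U|$ along the trajectory. Integration by parts then gives

$$
r(t)^2\le e^{-2\lambda(t-s)}r(s)^2+2\varepsilon Q\big(3+\min\{T,1/(2\lambda)\}\big).\tag{7.1}
$$

It remains to bound the trajectory. Let $r_0$ bound $r(0)$ for $\varepsilon\le1$. Take $\rho$ from Lemma 4.3 with $\bar r=r_0+2$, larger than all the initial norms. Choose $Q$ for the ball of radius $\rho+1$. Choose $\varepsilon_0\le1$ so that $\varepsilon_0\lambda(\rho+1)\le1$ and the last term of (7.1) is at most one.

While $|z|\le\rho+1$, we have $r\le r_0+1$. Thus $-\varepsilon\dot z=v+\varepsilon\lambda z$ with $v\in M_tz$ and $|v|\le\bar r$. By Lemma 4.3, $|z|$ decreases whenever $|z|\ge\rho$. The trajectory therefore never leaves the ball, and (7.1) proves the claim.

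For periodic $U$ and $\lambda>0$, all constants can be chosen independently of $T$. ∎

### 7.2. Linear programs damp their own oscillations

Consider

$$
\min_{x\in\mathbb R^m}f_t^Tx\quad\text{subject to}\quad A_tx\le b_t,\tag{7.2}
$$

with $C^1$ data. The frozen flow is $x'=-f_t-A_t^Tq$, $q'=[A_tx-b_t]^+_q$, where the bracket is the projection that keeps $q\ge0$. Near a unique nondegenerate solution, it reduces on a face to a skew-symmetric linear system. It therefore has orbits that do not converge.

Call a matrix $A$ *generic* if, for every nonempty set $I$ of rows, $A_I$ has full rank and no eigenvector of $A_I^TA_I$ with positive eigenvalue is orthogonal to a row of $A$. Almost every matrix is generic (Appendix A).

Let $\mathcal B(t)$ be the set of constraints having a positive multiplier in some dual solution. At a nondegenerate solution this is the optimal basis.

**Theorem 7.2 (One change of basis suffices).** Suppose that (7.2) satisfies Assumption 4.1 and is thin on $[0,T]$. Suppose that $A_s$ is generic and that $\mathcal B$ is not constant near some $s<T$. Then, from every initial condition, the unregularized flow satisfies $\operatorname{err}_\varepsilon\to0$ uniformly on compact subsets of $(s,T]$.

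*Proof.* By Theorem 6.3, it suffices to find $s_j\to s$ with $\operatorname{osc}(s_j)\to0$. Define the complementarity margin

$$
\mu(t)=\max_{(x,q)\in Z_t}\min_l\big(q_l+(b_t-A_tx)_l\big).
$$

*Step 1: the margin degenerates.* Choose $s_j\to s$ with $\mathcal B(s_j)\ne\mathcal B(s)$. If a solution $(x,q)$ at time $t$ has positive margin, then $\mathcal B(t)=\operatorname{supp}q$, because every dual solution is complementary to $x$.

Suppose that $\mu(s_j)\ge\mu_0>0$ along a subsequence. By Lemma 4.3, a further subsequence of maximizing solutions has constant dual support and converges to a point of $Z_s$. The limit has margin at least $\mu_0$ and the same dual support. This contradicts $\mathcal B(s_j)\ne\mathcal B(s)$. Hence $\mu(s_j)\to0$.

*Step 2: the margin bounds the amplitude.* Fix $t$ near $s$, and write $A=A_t$ with rows $A_l$. There is $\kappa>0$, independent of $t$, such that

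$$
|A_l\xi|\ge\kappa|\xi|\tag{7.3}
$$

for every $l$ and every complex eigenvector $\xi$ of any $A_I^TA_I$ with positive eigenvalue. This follows from genericity of $A_s$ and compactness, since full rank keeps these eigenvalues away from zero.

Take a steady oscillation $(x,q)$ with center $(\bar x,\bar q)$, and let $(\xi,\eta)$ be its coefficient at a frequency $\omega$. The primal equation gives $i\omega\xi=-A^T\eta$. For each row there are two cases.

- If $\bar q_l>0$, the analytic function $q_l\ge0$ is positive outside a discrete set. Thus $q_l'=(Ax-b_t)_l$ everywhere, and $i\omega\eta_l=A_l\xi$. Nonnegativity gives $|\eta_l|\le\bar q_l$, so $|A_l\xi|\le|\omega|\bar q_l$.

- If $\bar q_l=0$, then $q_l\equiv0$, so $\eta_l=0$ and $(b_t-Ax)_l\ge0$ along the orbit. Hence $|A_l\xi|\le(b_t-A\bar x)_l$.

With $I=\operatorname{supp}\bar q$, these relations give $A_I^TA_I\xi=\omega^2\xi$, so $|\omega|\le\|A\|$. By (7.3) and Lemma 5.3(ii),

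$$
|\eta|=|\xi|\le\kappa^{-1}\max\{1,\|A\|\}\,\mu(t).
$$

There are at most $N$ frequencies, so $\operatorname{osc}(s_j)=O(\mu(s_j))\to0$. ∎

**Remark (Interpretation).** Near a change of basis, a slack or a multiplier becomes small. This squeezes every oscillation mode, and Theorem 6.3 prevents the modes from growing back. For periodic data, Corollary 6.4(iii) then gives global tracking on an infinite horizon with no regularization.

### 7.3. Solution sets that move at bounded speed

The failure in Theorem 6.5 also involves a jump of $Z_t$. If $Z_t$ is Lipschitz in the Hausdorff distance, thinness can be dropped and the limit can be identified. In that case, Moreau's sweeping process

$$
-\dot w\in N_{Z_t}(w),\qquad w(0)=\Pi_{Z_0}z^0,
$$

has a unique Lipschitz solution [17].

**Proposition 7.3 (Sweeping limit).** If $t\mapsto Z_t$ is Lipschitz on $[0,T]$ and $\lambda=0$, then

$$
\limsup_{\varepsilon\to0}\ \sup_{[0,T]}|z_\varepsilon-w|\le\operatorname{dist}(z^0,Z_0).
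$$

*Proof.* Inequality (4.2) with $\hat z=w$ shows that the $z_\varepsilon$ are uniformly bounded. Let $\bar z$ be a weak-$*$ limit in $L^\infty$ along a sequence $\varepsilon\to0$. For $u\in C$,

$$
\frac\varepsilon2\frac d{dt}|z_\varepsilon-u|^2\le\langle G_t(u),u-z_\varepsilon\rangle.
$$

Integrate over arbitrary intervals and pass to the limit, for $u$ in a countable dense set. By (3.1), $\bar z(t)\in Z_t$ almost everywhere. Therefore

$$
\int_0^t\langle-\dot w,z_\varepsilon-w\rangle\to\int_0^t\langle-\dot w,\bar z-w\rangle\le0.
$$

The convergence is uniform in $t$, since these integrals are equi-Lipschitz. Integrating (4.2) finishes the proof. ∎

## 8. Examples

**Example 8.1 (The square root is sharp).** Minimize $(1-t)x$ over $C=[0,1]$ for $t\in[0,2]$, with $x(0)=0$ and $\varepsilon<1/2$. Add a Tikhonov term $\alpha x^2/2$ with any weight $\alpha\ge0$, possibly depending on $\varepsilon$.

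The state is zero until $t=1$, and afterward $\varepsilon\dot x\le t-1$. Hence $x(t)<1$ for $1<t<1+\sqrt{2\varepsilon}$. On that interval the residual of the original problem is $t-1$. Its supremum is at least $\sqrt{2\varepsilon}$ for every $\alpha$.

**Example 8.2 (Time regularity and finite dimension are needed).** Identify $\mathbb R^2$ with $\mathbb C$, and take $F_t=(x-w_1(t))(y-w_2(t))$. The flow is $\varepsilon\dot z=i(z-w(t))$. Let

$$
w(t)=\sum_{k\ge1}2^{-k}e^{i2^kt},\qquad z(0)=w(0).
$$

These data are Hölder continuous with every exponent below one. For $\varepsilon=2^{-k}$, variation of constants gives $z(2\pi)-w(2\pi)=-2\pi i$. So Hölder regularity cannot replace $C^1$ regularity in Theorem 6.3.

Next work in $\ell^2(\mathbb C)$, with

$$
\varepsilon\dot z_k=i\omega_k\big(z_k-2^{-k}e^{i2^kt}\big),\qquad \omega_k=e^{-4^k},\qquad z_k(0)=2^{-k}.
$$

The field is now analytic in time. Its zero is unique and depends continuously on $t$. For $\varepsilon=2^{-k}\omega_k$, the same calculation gives error $2\pi$ in coordinate $k$. Thus Theorem 6.3 fails in Hilbert space.

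**Remark (What regularization still provides).** Theorem 6.3 concerns a fixed family of problems and an increasingly fast flow. It is not uniform over all families with a given speed bound, as the resonant target $w(t)=\varepsilon e^{it/\varepsilon}$ shows. The bounds of [22] protect against such drift and against persistent disturbances. They also cover nonconvex problems whose frozen flows are unstable, which our results do not. For robustness of saddle flows under curvature assumptions, see also [8], and for a survey of tracking methods see [21].

## 9. Conclusions

Unregularized primal–dual dynamics track slowly varying convex programs even when the frozen dynamics do not converge. Under Assumption 4.1, the only possible obstruction is simultaneous nonuniqueness of the minimizer and the multiplier. Three questions remain open:

- an explicit rate in Theorem 6.3 for semialgebraic data with moving constraint gradients;
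- step-size conditions under which explicit discretizations inherit the theorem;
- an extension to mirror flows, whose oscillations are not harmonic.

## AI-use disclosure

This paper, including its proofs, was produced by an AI system.

## Appendix A. Generic matrices

Full rank of all row submatrices holds almost everywhere. Fix a nonempty row set $I$ and a row $A_l$. By the Hautus test, the eigenvector condition follows from observability of the pair

$$
(A_l,\ A_I^TA_I)\quad\text{if }|I|\ge m,\qquad\qquad
(A_lA_I^T,\ A_IA_I^T)\quad\text{if }|I|<m.
$$

In each case, the determinant of the observability matrix is a polynomial in $A$. It suffices to show that it does not vanish identically.

Select $\min\{|I|,m\}$ rows in $I$, listing $l$ first if $l\in I$. Choose them linearly independent, with a tridiagonal Gram matrix whose subdiagonal entries are nonzero. Set the remaining rows in $I$ to zero. If $l\notin I$, let $A_l$ equal the first selected row.

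Every eigenvector of this Gram matrix has nonzero first coordinate, by the three-term recurrence. The relevant pair is therefore observable. There are finitely many choices of $(I,l)$, so almost every matrix is generic.

## References

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[2] J. E. Avron and A. Elgart, Adiabatic theorem without a gap condition, *Comm. Math. Phys.* 203 (1999).

[3] J. E. Avron, M. Fraas, G. M. Graf, and P. Grech, Adiabatic theorems for generators of contracting evolutions, *Comm. Math. Phys.* 314 (2012); arXiv:1106.4661.

[4] J.-B. Baillon and H. Brézis, Une remarque sur le comportement asymptotique des semigroupes non linéaires, *Houston J. Math.* 2 (1976).

[5] A. Bernstein, E. Dall'Anese, and A. Simonetto, Online primal-dual methods with measurement feedback for time-varying convex optimization, *IEEE Trans. Signal Process.* 67 (2019).

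[6] F. Bornemann, *Homogenization in Time of Singularly Perturbed Mechanical Systems*, Lecture Notes in Math. 1687, Springer, 1998.

[7] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[8] A. Cherukuri, E. Mallada, S. Low, and J. Cortés, The role of convexity in saddle-point dynamics: Lyapunov function and robustness, *IEEE Trans. Automat. Control* 63 (2018).

[9] C. M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.* 13 (1973).

[10] A. Davydov, V. Centorrino, A. Gokhale, G. Russo, and F. Bullo, Time-varying convex optimization: A contraction and equilibrium tracking approach, *IEEE Trans. Automat. Control* 70 (2025).

[11] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[12] C. Fermanian Kammerer and A. Joye, A nonlinear quantum adiabatic approximation, *Nonlinearity* 33 (2020).

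[13] A. Hauswirth, L. Ortmann, S. Bolognani, and F. Dörfler, Limit behavior and the role of augmentation in projected saddle flows for convex optimization, arXiv:2010.09496.

[14] T. Holding and I. Lestas, Stability and instability in saddle point dynamics, Part II: The subgradient method, *IEEE Trans. Automat. Control* 66 (2021); arXiv:1707.07351.

[15] T. Kamijima, N. Marumo, and A. Takeda, Accelerated proximal gradient method for non-strongly convex time-varying optimization, arXiv:2610.11425.

[16] P. Lochak and C. Meunier, *Multiphase Averaging for Classical Systems*, Springer, 1988.

[17] J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, *J. Differential Equations* 26 (1977).

[18] S. M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17 (1992).

[19] S. Saks, *Theory of the Integral*, 2nd ed., Monografie Matematyczne, 1937.

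[20] H. Saoud, Equilibria in motion: Stability, tracking, and convergence, arXiv:2606.28422.

[21] A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, and G. B. Giannakis, Time-varying convex optimization: Time-structured algorithms and applications, *Proc. IEEE* 108 (2020).

[22] M. Vaquero and J. Cortés, On the regularization of primal–dual dynamics in time-dependent nonconvex optimization, arXiv:2610.19916.

[23] J. von Neumann and I. J. Schoenberg, Fourier integrals and metric geometry, *Trans. Amer. Math. Soc.* 50 (1941).

[24] P. You and E. Mallada, Saddle flow dynamics: Observable certificates and separable regularization, arXiv:2009.14714.
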